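\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\Var{\operatorname{Var}}
\def\osc{\operatorname{osc}}
\def\Imb{\mathrm{Imb}}
\def\Wass{\mathrm{Wass}}
\def\one{\mathbf{1}}
\def\epehe{\epsilon_{\mathrm{PEHE}}}
\newcommand{\av}[1]{\langle #1\rangle_J}

\title{Stability of balanced representations: sharp bounds for individual treatment effect without overlap or invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced representations are widely used to predict individual treatment effect (ITE), often in the hope of repairing a lack of overlap. The generalization bound behind them requires an invertible representation, which cannot repair it. We prove that balance has a consequence strong enough to replace invertibility. Suppose that a Lipschitz predictor built on a balanced representation can be imitated on the treated, with squared error $\epsilon$, by some function of other features. Then on the whole population it is within $O(\epsilon^{2/3})$ of a function of those features. This holds whenever the two sets of features have a joint law within a constant factor of a log-concave law, with constants free of the number of covariates. It follows that a balanced model with small excess factual loss is accurate wherever treated and control units overlap in the unknown features that determine the outcome. The outcome functions are arbitrary, and treatment may be a deterministic function of the covariates. The exponent $2/3$ is sharp, and no algorithm avoids it: up to logarithms, the minimax cost of choosing among $M$ representations is $(\log M/n)^{2/3}$, against $\log M/n$ in a randomized trial.
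\end{abstract}

\section{Introduction}

To choose a treatment for a patient, one must predict the outcome of treatments that similar patients may never have received. This is common when many covariates are recorded, since they may determine the treatment almost completely \citep{damour2021}. A natural hope is that most of what separates treated from control units is irrelevant to the outcome, and that a learner can discard it.

\citet{shalit2017} turned this idea into a method, counterfactual regression. It fits the observed outcomes on top of a representation $\Phi$, and penalizes the distance between the treated and control distributions of $\Phi$. They bounded the error in individual treatment effect (ITE) by this objective, and suggested that balance could serve as a criterion for the stability of a causal model. Their theorem assumes that $\Phi$ is invertible. But an invertible map leaves the propensity score unchanged, so the theorem does not cover representations that discard anything. \citet{johansson2019} showed that the gap is real: a non-invertible model can be perfectly balanced, fit every observed outcome, and be wrong about every counterfactual.

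We show that balance is nevertheless a stability criterion, in a precise sense: \emph{if a balanced Lipschitz predictor does not need a feature on the treated, then it does not use that feature anywhere} (Theorem~\ref{thm:stab}). The learner need not know which features these are. The one structural condition concerns the pooled distribution of the features. It holds for all linear features of log-concave covariates, and of covariates whose density is bounded above and below on a convex body.

Stability gives a new ITE bound (Theorem~\ref{thm:ite}). Let $\Psi$ be any such set of features through which the mean outcomes factor, and let $e_\Psi$ be the propensity score given $\Psi$. Up to a logarithm in the last term,
\[
\E\big[e_\Psi(1-e_\Psi)(\hat\tau-\tau)^2\big]\;\lesssim\;(\text{excess factual loss})^{2/3}+(\text{imbalance of }\Phi)^{2/3}.
\]
The right side consists of the two terms that counterfactual regression minimizes. The weight on the left is positive exactly where an oracle who knows $\Psi$ sees both treatments. Smoothness and balance are required only of the fitted model, where they can be enforced. Neither is assumed of the truth.

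The idea of the proof is as follows. Suppose $h(\Phi)$ agrees with $g(\Psi)$ on the treated. By balance, a fixed fraction of the units with $\Phi=u$ are treated, so the conditional law of $g(\Psi)$ given $\Phi=u$ has a heavy atom at $h(u)$. A slowly varying family of laws has few heavy atoms, and a continuous $h$ cannot travel between them without taking the values in between. A trip of height $H$ therefore costs about $H^3$ in factual loss, while it causes about $H^2$ in counterfactual loss. We use localization to turn this one-dimensional picture into an inequality in any dimension.

Finally, we show that the exponent belongs to the statistical problem and not only to the bound. For learning with one of $M$ candidate representations of dimension $k$, the minimax error is $n^{-2/(k+2)}+(\log M/n)^{2/3}$ up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The whole price of missing overlap falls on learning the representation.

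\section{Related work}

The closest work is that of \citet{johansson2019}. Their bound allows non-invertible representations, at the cost of an unobservable information-loss term. Our sharpness example is a smoothed version of their counterexample. \citet{zhao2019} give related negative results. \citet{johansson2022} combine the invertible bound with reweighting, \citet{zhang2020} argue for invertible maps, and \citet{melnychuk2024} bound the bias caused by a representation through partial identification. \citet{wu2019} proposed relaxing alignment to a bounded density ratio, and proved a classification bound under separation and cluster assumptions on the labels. Our measure of imbalance is a bounded version of their relaxed Wasserstein distance.

Overlap in a prognostic score \citep{hansen2008} is known to be weaker than overlap in the covariates. \citet{luo2017} exploit this through sufficient dimension reduction, and \citet{wu2022} through a generative model. \citet{clivio2026} show that prognostic scores have the best overlap in a family of scores for Gaussian index models. These works start from a model of the true outcome, whereas Theorems~\ref{thm:stab} and~\ref{thm:ite} apply to any fitted model and any outcome. For linear features and zero error, Theorem~\ref{thm:stab} is close to the classical fact that mean dimension-reduction subspaces are closed under intersection when the support is convex \citep{cook2002}. Here the treated may occupy an arbitrary measurable set.

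\citet{veitch2021} derive independence relations that are necessary for a predictor to be invariant to a known nuisance variable. We go in the other direction, from balance to invariance, with the nuisance unknown. \citet{dong2023} prove extrapolation bounds for additive models in known coordinates. \citet{hanneke2019} assume a power relation between source and target error; we derive one.

Our main tool is the localization method \citep{lovasz1993}, in the form given by \citet{klartag2017}. The pairwise comparisons in our algorithm follow the testing approach to estimation \citep{birge2006}.

\section{Estimating ITE: Stability and error bounds}

\subsection{Problem setup}

A unit has covariates $X\in\cX$, a treatment $T\in\{0,1\}$, and potential outcomes $Y_0,Y_1\in[0,1]$, of which we observe $Y=Y_T$. We assume that $(Y_0,Y_1)$ is independent of $T$ given $X$. We do \emph{not} assume that $0<\P(T=1|X)<1$. Write $m_t(x)=\E[Y_t|X=x]$, $\tau=m_1-m_0$, and $W_t=\one\{T=t\}$. We often write $\Phi$ for $\Phi(X)$, and likewise for other functions of $X$.

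A model consists of a representation $\Phi:\cX\to\R^\ell$ and two heads $h_0,h_1:\R^\ell\to[0,1]$. Its predictions are $f_t=h_t\circ\Phi$ and $\hat\tau=f_1-f_0$.

\begin{assumption}\label{as:model}
The heads are $L$-Lipschitz, with $L\ge1$. The representation is \emph{normalized}: $\E(\theta\cdot\Phi)^2\le1$ for all unit vectors $\theta$.
\end{assumption}

\begin{definition}
The ITE error and the excess factual loss are
\[
\epehe=\E(\hat\tau-\tau)^2,\qquad \epsilon_F=\sum_{t}\E\big[W_t(f_t-m_t)^2\big].
\]
\end{definition}
Thus $\epsilon_F$ is the ordinary supervised loss $\E(f_T-Y)^2$ minus the noise variance.

\begin{definition}
Fix $\eta\in(0,1/2]$. The imbalance of $\Phi$ is
\[
\Imb(\Phi)=\max_t\ \sup_{g}\ \E\big[(1-W_t/\eta)\,g(\Phi)\big],
\]
where $g$ ranges over the $1$-Lipschitz functions from $\R^\ell$ to $[0,1]$.
\end{definition}
This is a one-sided integral probability metric. It vanishes if $\eta\le\P(T=1|\Phi)\le1-\eta$, so it permits confounding. If both arms have probability at least $\eta$, then $\E[(1-W_t/\eta)g]\le\E g-\E[g|T=t]$. Hence
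\begin{equation}\label{eq:wass}
\Imb(\Phi)\le\Wass\big(p_\Phi^{t=1},p_\Phi^{t=0}\big),
\end{equation}
the Wasserstein distance between the treated and control laws of $\Phi$.

\begin{definition}
A random vector with law $P$ is \emph{$\Lambda$-regular} if $\Lambda^{-1}Q\le P\le\Lambda Q$ for some log-concave probability measure $Q$, which may be degenerate.
\end{definition}
If $X$ is $\Lambda$-regular, then so is $(BX,AX)$ for all matrices $A,B$. Our results therefore cover a linear bottleneck followed by Lipschitz networks of any depth. They cover nonlinear representations when the relevant pair is regular. Regularity involves neither treatments nor outcomes.

\subsection{Bounds}

Let $\omega(\gamma)=\gamma^{2/3}\log^3(e/\gamma)$, with $\omega(0)=0$. All proofs are in the appendix.

\begin{theorem}[Stability]\label{thm:stab}
Let Assumption~\ref{as:model} hold, and let $\Imb(\Phi)\le\gamma\le1$. Let $\Psi:\cX\to\R^k$ be any map such that $(\Phi,\Psi)$ is $\Lambda$-regular. Then for $t=0,1$ and every measurable $g$,
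\[
\E\Var(f_t\,|\,\Psi)\le C\Big[\big(\E[W_t(f_t-g(\Psi))^2]\big)^{2/3}+\omega(\gamma)\Big].
\]
The constant $C$ is bounded by a fixed polynomial in $k,\ell,L,\Lambda,1/\eta$. If the reference measure $Q$ is Gaussian, then $C$ does not depend on $k$.
\end{theorem}

The left side measures how much $f_t$ depends on anything other than $\Psi$, over the whole population. The first term on the right involves only one arm.

For a feature map $\Psi$, let
\[
w_\Psi=\P(T=1|\Psi)\,\P(T=0|\Psi),\qquad \epsilon_\Psi=\sum_t\E\Var(m_t|\Psi).
\]
We call $\Psi$ \emph{sufficient} if $\epsilon_\Psi=0$.

\begin{theorem}[ITE bound]\label{thm:ite}
Under the conditions of Theorem~\ref{thm:stab}, with a constant of the same form, for all outcome functions $m_0,m_1$ and all assignment rules,
\begin{equation}\label{eq:ite}
\E\big[w_\Psi(\hat\tau-\tau)^2\big]\le C\big[(\epsilon_F+\epsilon_\Psi)^{2/3}+\omega(\gamma)\big].
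\end{equation}
In particular, if $\Psi$ is sufficient, then for every $\beta>0$,
\[
\epehe\le\frac C\beta\big[\epsilon_F^{2/3}+\omega(\gamma)\big]+4\,\P(w_\Psi<\beta).
\]
\end{theorem}

The bound holds for all admissible $\Psi$ at once, so the model benefits from the best one without knowing it. Factual loss alone controls the error under the weight $w_X$, which is identically zero for a deterministic assignment rule. Balance replaces $w_X$ by $w_\Psi$. The region $\{w_\Psi=0\}$ must be excluded: there, one of the outcome functions can be changed without affecting either the data or the sufficiency of $\Psi$.

For example, let $X$ be standard Gaussian in $\R^d$. Let the outcomes be arbitrary measurable functions of $k$ unknown linear features $\Psi$, and let $T=\one\{\theta\cdot X>0\}$ with $\theta$ outside the span of those features. Then $w_X=0$ everywhere, while $w_\Psi>0$ everywhere, and $C$ depends on neither $d$ nor $k$.

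By \eqref{eq:wass}, one may take $\gamma$ to be the Wasserstein penalty of \citet{shalit2017}, capped at one. Their objective is thus a valid surrogate for non-invertible representations in this setting.

Theorem~\ref{thm:stab} can also be read with the two roles exchanged. Suppose the $m_t$ are $L$-Lipschitz functions of a normalized $\Psi$ with $\Imb(\Psi)=0$. Then every $\Phi$ that forms a regular pair with $\Psi$ satisfies $\sum_t\E\Var(m_t|\Phi)\le C\epsilon_F^{2/3}$, whatever its heads and its imbalance. In that case the factual loss bounds the outcome information that $\Phi$ discards.

\section{Algorithm for estimating ITE}

We now ask what it costs to learn the representation from a finite sample. Let $\Phi_1,\dots,\Phi_M:\cX\to\R^k$ be known maps, possibly nonlinear.

\begin{assumption}\label{as:class}
Each $\Phi_j$ is normalized and each pair $(\Phi_j,\Phi_{j'})$ is $\Lambda$-regular. For an unknown index $*$, both $m_t$ are $L$-Lipschitz functions of $\Phi_*$, and $\eta\le\P(T=1|\Phi_*)\le1-\eta$.
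\end{assumption}

Inserting a standard regression rate in Theorem~\ref{thm:ite} would raise the error of the heads to the power $2/3$ as well. The following algorithm avoids this by comparing confidence bands instead of point predictions. Among the representations that fit the data, it picks the one with the best balance.

\paragraph{Algorithm 1.} The input is $2n$ independent units, $n\ge3$, split into halves. Run the steps below once for each arm $t$, with $w=W_t$, and subtract the two outputs. Set
\[
r=n^{-1/(k+2)}\log n,\qquad\delta=\log(nM)/n.
\]
Tile $\R^k$ by cubes of side $r$, called cells. For a cell $c$, let $c^+$ be the concentric cube of side $5r$. Write $\hat\E,\hat\P$ for averages over the second half.
\begin{enumerate}
\item Let $N_{j,c}$ count the first-half units with $w=1$ and $\Phi_j\in c^+$. Let $g_{j,c}$ be their mean outcome (zero if there are none), and put
\[
a_{j,c}=\min\big\{1,\ 3L\sqrt k\,r+\sqrt{\log n/N_{j,c}}\big\}.
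\]
Let $g_j(x),a_j(x)$ be these values at the cell containing $\Phi_j(x)$. Let $a_j^+(x)$ be the largest $a_{j,c}$ over that cell and its $3^k-1$ neighbors.
\item The band of $j$ at $x$ is $[g_j(x)-a_j(x),g_j(x)+a_j(x)]$. If the bands of $j$ and $j'$ at $X$ meet, put $Z_{jj'}=0$. Otherwise let $y_j,y_{j'}$ be their closest points, and put
\[
Z_{jj'}=w\big[(Y-y_j)^2-(Y-y_{j'})^2\big].
\]
Keep $j$ if $\hat\E Z_{jj'}\le6\delta$ for all $j'$.
\item Output $g_j$ for a kept index $j$ that minimizes
\[
\hat S_j=\hat\E(a_j^+)^2+\sum_c\Big(\hat\P(\Phi_j\in c)-\frac4\eta\,\hat\P(w=1,\Phi_j\in c)\Big)_+.
\]
If no index is kept, output zero.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:class}, Algorithm 1 satisfies
\[
\E\,\epehe\le C\log^4n\,\Big[n^{-2/(k+2)}+\Big(\frac{\log M}{n}\Big)^{2/3}\Big],
\]
where $C$ depends only on $k,L,\Lambda,\eta$. If $X\in\R^d$ is normalized and $\Lambda$-regular, the same bound with $d\log n$ in place of $\log M$ is attainable for the class of all linear maps of operator norm at most one.
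\end{theorem}

\begin{theorem}\label{thm:lower}
For all $k,n\ge1$ and $2\le M\le e^n$, there are $M$ coordinate projections and a law of $(X,T)$ with the following properties. Every projection is exactly balanced. For every estimator based on $2n$ units, some outcome law satisfies Assumption~\ref{as:class} with $L=1$, $\Lambda=2$, $\eta=1/2$, and
\[
\E\,\epehe\ge c_k\Big[n^{-2/(k+2)}+\Big(\frac{\log M}{n}\Big)^{2/3}\Big],
\]
where $c_k>0$ depends only on $k$.
\end{theorem}

If overlap holds in $X$ itself, as in a randomized trial, the same algorithm attains $n^{-2/(k+2)}+\log M/n$ up to logarithms; see \eqref{eq:factual}. With $k=1$ and $\log M=\sqrt n$, the error is about $n^{-1/2}$ in a trial, and can be no better than $n^{-1/3}$ without overlap. This is so even though every candidate representation, taken alone, looks perfectly randomized.

\section{Examples}

The following examples show that the exponent is sharp and that balance, Lipschitz heads and regularity are all needed. Unless stated otherwise, $X$ is uniform on $[-1,1]^2$, $\Psi=X_1$, and $f_0=m_0=1/2$. Let $\chi_H(u)=\max\{-H,\min\{u,H\}\}$, for $0<H\le1/2$.

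\paragraph{The exponent.} Let $T=\one\{X_1X_2>0\}$ and $m_1=1/2+\chi_H(X_1)$. Take $\Phi=X_2$ and $f_1=1/2+\chi_H(X_2)$. Each coordinate is independent of $T$, so $\Imb(\Phi)=0$ and $w_\Psi=1/4$. On the treated, $f_1$ and $m_1$ differ with conditional probability at most $2H$, and by at most $H$. So $\epsilon_F\le H^3$. However, $\Var(f_1|\Psi)\ge H^2/2$ and $\epehe\ge H^2$. Letting $H\to0$ rules out any exponent above $2/3$ on the factual term in Theorems~\ref{thm:stab} and~\ref{thm:ite}.

\paragraph{Balance.} Let $T=\one\{X_2>0\}$, $m_1=0$, $\Phi=X$ and $f_1=(-X_2)_+$. This model is invertible and Lipschitz, and $w_\Psi=1/4$. It has $\epsilon_F=0$ and $\epehe=1/6$.

\paragraph{Lipschitz heads.} In the first example, replace $\chi_H$ by half the sign function. Then $\epsilon_F=\Imb(\Phi)=0$ and $\epehe=1/2$. This is the example of \citet{johansson2019}. Theorem~\ref{thm:ite} locates the failure in the discontinuity of the fitted head, since the true outcome is allowed to be discontinuous.

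\paragraph{Regularity.} In the first example, delete the strips $|X_i|<H$ from the support. Then $\epsilon_F=\Imb(\Phi)=0$ and $\epehe=2H^2$. For nonlinear representations, regularity of $X$ alone is not enough. Let $X$ be standard Gaussian in $\R^3$, let $T=\one\{X_2>0\}$, and let $\Phi=X_1\cos\phi(X_2)+X_3\sin\phi(X_2)$, with $\phi$ smooth, nonconstant, and zero on $[0,\infty)$. Then $\Phi$ is exactly balanced and equals $X_1$ on the treated, but it is not a function of $X_1$.

\section{Conclusion}

Under a regularity condition on the features, balance forces a Lipschitz predictor to ignore everywhere what it can ignore on one arm. This yields an ITE bound that needs no invertibility, no overlap in the covariates, and no smoothness of the outcome. Its exponent also sets the minimax cost of learning the representation.

Several questions remain. We have not shown that the dependence on imbalance is optimal, nor the dependence on $d$ for dense linear maps of log-concave covariates. Algorithm 1 searches the class exhaustively. Finally, regularity is a real restriction on nonlinear representations, and it would be useful to know how to enforce it, or a substitute, during training.

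\appendix
\section{Proofs}

\subsection{Definitions and auxiliary lemmas}

We use the following standard facts \citep[Chapter 2]{brazitikos2014}. Log-concavity is preserved by linear maps and convolution. A log-concave law has a bounded log-concave density on its affine hull. Borell's lemma gives $\P(|U|>cz\sqrt{\E|U|^2})\le e^{-z}$ for log-concave $U$ and $z\ge1$, with $c$ absolute.

If $Z$ has a log-concave density $p$ on $\R^D$, then
\begin{equation}\label{eq:info}
\E\sqrt{\|p\|_\infty/p(Z)}\le2^D.
\end{equation}
To see this, integrate $\sqrt{p(x)p(x_0)}\le p((x+x_0)/2)$ over $x$ and take the supremum over $x_0$.

A function is \emph{quasi-convex} if its sublevel sets are convex. For an interval $J$ on a line, $|J|$ is its length, $\av{\cdot}$ is the uniform average over it, and $\osc_JF=\max_JF-\min_JF$.

\begin{lemma}[{\citealp[Theorem 1.2]{klartag2017}}]\label{lem:needle}
Let $\mu_0$ be a probability measure on $\R^D$ with smooth positive density $e^{-\rho}$, where $\nabla^2\rho\succeq\kappa I$ and $\kappa\ge0$. Let $F$ be bounded and measurable. Then $\mu_0$ is a mixture of probability measures $\mu$, called needles, with $\int F\,d\mu=\int F\,d\mu_0$. Each needle is a point mass, or has a smooth density $e^{-\varrho}$ with $\varrho''\ge\kappa$ on an open interval of a line.
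\end{lemma}
For $D=1$ this is trivial. Cut a non-degenerate needle at its quantiles of levels $2^{-j}$ and $1-2^{-j}$, $j\ge1$. Call the resulting closed intervals \emph{pieces}. Let $J^*$ be the union of a piece $J$ and its two neighbors.

\begin{lemma}\label{lem:pieces}
For a non-degenerate needle $\mu$:
\begin{enumerate}
\item[(a)] Its density varies by a factor of at most $2$ on each piece. Neighboring pieces have lengths within a factor of $8$.
\item[(b)] $\Var_\mu F\le12\sum_J\mu(J)(\osc_JF)^2$ for bounded continuous $F$.
\item[(c)] $\sum_J\mu(J)\max_{J^*}\varphi\le20\int\varphi\,d\mu$ for quasi-convex $\varphi\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $I(y)$ be the density at the quantile of level $y$. Its derivative is $-\varrho'$ at that quantile, so $I$ is concave and positive on $(0,1)$. Hence $I(y)/y$ is nonincreasing and $I(y)/(1-y)$ is nondecreasing, which gives the first claim. Neighboring pieces share an endpoint and have masses within a factor of $2$, which gives the second.

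(b) On one side of the median, let $o_j$ be the oscillation on the $j$th piece, which has mass $2^{-j-1}$. On that piece, the squared distance of $F$ from its value at the median is at most
\[
\Big(\sum_{l\le j}o_l\Big)^2\le\frac{2^{j/2}}{1-2^{-1/2}}\sum_{l\le j}2^{-l/2}o_l^2.
\]
Multiply by $2^{-j-1}$, sum over $j$, and use $(1-2^{-1/2})^{-2}<12$.

(c) The maximum over $J^*$ is attained at an endpoint $u$. By quasi-convexity, $\varphi$ cannot fall below $\varphi(u)$ on both sides of $u$. So $\varphi\ge\varphi(u)$ on one of the two pieces that meet at $u$. This piece is at most two steps from $J$, so it has mass at least $\mu(J)/4$. Each piece is used at most five times.
\end{proof}

\subsection{The general inequality}

The next lemma is the core of the paper. The tolerances $a$ and $b$ enter it without the power $2/3$. This is what keeps the error of the heads out of that power in Theorem~\ref{thm:upper}.

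\begin{lemma}\label{lem:main}
Let $(U,V)\in\R^{d_1}\times\R^{d_2}$ be $\Lambda$-regular, with $\E(\theta\cdot U)^2\le2$ for unit $\theta$. Let $W\in[0,1]$ be any random variable on the same space, and let $\eta\in(0,1]$. Let $F:\R^{d_1}\to[0,1]$ be $L$-Lipschitz, let $g,a:\R^{d_2}\to[0,1]$ be Borel, and let $b:\R^{d_1}\to[0,1]$ be continuous and quasi-convex. Put
\[
D=\big(|F(U)-g(V)|-a(V)-b(U)\big)_+,\qquad\epsilon=\E[WD^2],\qquad\Delta=\P\big(\E[W|U]<\eta\big).
\]
Then for every $z\ge1$,
\[
\E\Var(F(U)|V)\le C\Big[\epsilon^{2/3}+z^2\big(\E a(V)^2+\E b(U)^2+\Delta\big)+e^{-z}\Big].
\]
The constant is polynomial in $d_1,d_2,L,\Lambda,1/\eta$. It is free of $d_1,d_2$ if the reference measure is Gaussian.
\end{lemma}

\begin{proof}
The symbol $\lesssim$ hides constants of the stated form.

\emph{Step 1: reductions.} Let $P$ be the law of $(U,V)$ and $Q$ its reference measure. Reweight the underlying probability by $(dQ/dP)(U,V)$, and replace $W$ by $W\Lambda^{-1}(dP/dQ)(U,V)$. The new $\E[W|U]$ is at least $\Lambda^{-2}$ times the old one, and $\epsilon$ is divided by $\Lambda$. Expectations of nonnegative functions of $(U,V)$ change by a factor of at most $\Lambda$, and $\E\Var(F(U)|V)$ is an infimum of such expectations. So, after replacing $\eta$ by $\eta/\Lambda^2$, we may assume that $(U,V)$ is log-concave, with $\E(\theta\cdot U)^2\lesssim1$.

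Next let $U'=U+\sigma\xi$, with $\xi$ an independent standard Gaussian. We have
\[
\E[W|U']\ge\eta\,\P\big(\E[W|U]\ge\eta\,\big|\,U'\big),
\]
so Markov's inequality gives $\P(\E[W|U']<\eta/2)\le2\Delta$. All other terms in the lemma converge as $\sigma\to0$, by bounded convergence. So we may replace $U$ by $U'$ and halve $\eta$. We also restrict $V$ to its affine hull. If the hull is a point, integrals over it are evaluations.

Now $(U,V)$ has a log-concave density $p$. The marginal density $p_U$ is positive, and for almost every value $v$ of $V$ the function $p(\cdot,v)$ is smooth and positive. Let $\nu_u$ be the law with density $p(u,\cdot)/p_U(u)$. Define
\[
i(u,v)=1+d_2+|u|+\log\frac{\|p\|_\infty}{p(u,v)}+\log\frac{\|p_U\|_\infty}{p_U(u)}.
\]
Each term is nonnegative and convex in $u$. By \eqref{eq:info} and Borell's lemma, there is $K\lesssim1$ such that $\P(i(U,V)>Kz)\le e^{-2z}$ for all $z\ge1$. Hence
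\begin{equation}\label{eq:moments}
\E\,i^6\lesssim1,\qquad\E\big[i^2\one\{i>Kz\}\big]\lesssim e^{-z}.
\end{equation}

\emph{Step 2: heavy levels.} Let $\psi(u)=(2/\eta)\E[WD|U=u]$, so that $\E\psi(U)^2\le4\epsilon/\eta^2$. By Markov's inequality, $\E[W\one\{D>\psi(U)\}|U]\le\eta/2$. So for almost every $u$ with $\E[W|U=u]\ge\eta$,
\begin{equation}\label{eq:heavy}
\nu_u\big\{y:|F(u)-g(y)|\le a(y)+b(u)+\psi(u)\big\}\ge\eta/2.
\end{equation}
Let $\zeta(u)$ be the indicator that \eqref{eq:heavy} fails, so $\E\zeta(U)\le\Delta$. Let $\bar a(u)=\int a\,d\nu_u$, so $\E\bar a(U)^2\le\E a(V)^2$.

\emph{Step 3: the laws $\nu_u$ vary slowly along a piece.} Fix $v$. Apply Lemma~\ref{lem:needle} to $F$ and the law of $U$ given $V=v$. Fix a non-degenerate needle $\mu$ and a piece $J$. Put $i_J=\max_{J^*}i(\cdot,v)$ and $\bar\nu=\av{\nu_u}$. We claim that for every $u\in J$ and Borel set $E$,
\begin{equation}\label{eq:transfer}
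\nu_u(E)\ge\eta/2\quad\Longrightarrow\quad\bar\nu(E)\ge1/N,\qquad N=96\,i_J/\eta^2.
\end{equation}
Let $\lambda=\eta/(8i_J)$. For $u'\in J$, let $u_\lambda=(1-\lambda)u+\lambda u'$. By log-concavity, for all $y$,
\[
p\big(u_\lambda,(1-\lambda)y+\lambda v\big)\ge p(u,y)^{1-\lambda}p(u',v)^\lambda\ge e^{-\lambda i_J}p(u,y).
\]
Define $\pi$ by $\pi((1-\lambda)y+\lambda v)=e^{-\lambda i_J}p(u,y)$. Then $\pi\le p(u_\lambda,\cdot)$. Taking $u'=u$ shows that also $\pi\le p(u,\cdot)$. Since $d_2\le i_J$,
\[
\int\pi=e^{-\lambda i_J}(1-\lambda)^{d_2}p_U(u)\ge(1-\eta/4)\,p_U(u).
\]
Therefore
\[
\int_Ep(u_\lambda,\cdot)\ge\int_E\pi\ge\int_Ep(u,\cdot)-\frac\eta4p_U(u)\ge\frac\eta4p_U(u).
\]
On $J^*$, the convex function $\log(\|p_U\|_\infty/p_U)$ takes values in $[0,i_J]$. By Lemma~\ref{lem:pieces}(a), it is $(8i_J/|J|)$-Lipschitz on $J$. Thus $p_U(u_\lambda)\le e^\eta p_U(u)$, and so $\nu_{u_\lambda}(E)\ge\eta/12$. As $u'$ ranges over $J$, the point $u_\lambda$ covers a fraction $\lambda$ of $J$. This proves \eqref{eq:transfer}.

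\emph{Step 4: oscillation on a piece.} Let $b_J=\max_Jb$ and $\beta>0$. Call $u\in J$ good if $\zeta(u)=0$ and $\psi(u)\le\beta$. By \eqref{eq:heavy} and \eqref{eq:transfer}, the value $s=F(u)$ at a good point satisfies
\[
\bar\nu\{|s-g|\le a+b_J+\beta\}\ge1/N.
\]
The integral of the left side over $s\in\R$ is $2(\av{\bar a}+b_J+\beta)$. So the values at good points lie in a set of measure at most $2N(\av{\bar a}+b_J+\beta)$. The other points of $J$ have total length at most $|J|(\av\zeta+\av{\psi^2}/\beta^2)$, and $F$ expands length by a factor of at most $L$. Since $F(J)$ is an interval,
\[
\osc_JF\le2N\big(\av{\bar a}+b_J+\beta\big)+L|J|\big(\av\zeta+\av{\psi^2}/\beta^2\big).
\]
Choose $\beta^3=L|J|\av{\psi^2}/N$, or let $\beta\to0$ if this is zero. Using $N\lesssim i_J$ and $|J|\le2i_J$, we get
\begin{equation}\label{eq:osc}
(\osc_JF)^2\lesssim i_J^2\big(\av{\bar a^2+\zeta}+b_J^2\big)+i_J^2\av{\psi^2}^{2/3}.
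\end{equation}

\emph{Step 5: summation.} In the first term of \eqref{eq:osc}, use $i_J^2\le K^2z^2+i_J^2\one\{i_J>Kz\}$ and $\bar a,\zeta,b\le1$. For any $\alpha>0$, the second term is at most $\alpha^2i_J^6+\av{\psi^2}/\alpha$. The functions $b^2$, $i^6$ and $i^2\one\{i>Kz\}$ are quasi-convex on the needle. The three parts of Lemma~\ref{lem:pieces} now give
\[
\Var_\mu F\lesssim\int\Big[z^2(\bar a^2+\zeta+b^2)+i^2\one\{i>Kz\}+\alpha^2i^6+\psi^2/\alpha\Big]d\mu.
\]
This also holds for point masses. All needles give $F$ the same mean, so the average of $\Var_\mu F$ over needles is $\Var(F(U)|V=v)$. Average over needles and then over $v$. By \eqref{eq:moments} and Step 2,
\[
\E\Var(F(U)|V)\lesssim z^2\big(\E a(V)^2+\Delta+\E b(U)^2\big)+e^{-z}+\alpha^2+\epsilon/\alpha.
\]
Take $\alpha=\epsilon^{1/3}$, or let $\alpha\to0$ if $\epsilon=0$.

\emph{Step 6: the Gaussian case.} Step 1 leaves $(U,V)$ Gaussian, with precision matrix $\Pi$, say. Apply Lemma~\ref{lem:needle} in the norm $\|u\|^2=u^\top\Pi_{UU}u$. In this norm the law of $U$ given $V$ has identity covariance, so $\kappa=1$ and every needle has variance at most one. A log-concave density with variance at most one is bounded below at its median by an absolute constant. By concavity, the function $I$ from Lemma~\ref{lem:pieces} then satisfies $I(y)\ge c\min\{y,1-y\}$. So the $\|\cdot\|$-length of every piece is bounded by an absolute constant. Since $\Pi_{UU}^{-1}\preceq\operatorname{Cov}(U)$, we also have $|J|\lesssim1$.

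The squared Mahalanobis distance between $\nu_u$ and $\nu_{u'}$ is
\[
(u-u')^\top\Pi_{UV}\Pi_{VV}^{-1}\Pi_{VU}(u-u')\le\|u-u'\|^2.
\]
So their total variation distance is at most $\|u-u'\|/2$. If $\nu_u(E)\ge\eta/2$, then $\nu_{u'}(E)\ge\eta/4$ whenever $\|u-u'\|\le\eta/2$. Thus \eqref{eq:transfer} holds with $N$ an absolute multiple of $\eta^{-2}$. Steps 4 and 5 now apply with $i$ replaced by a constant free of $d_1,d_2$.
\end{proof}

\subsection{The stability and ITE bounds}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We may clip $g$ to $[0,1]$. We may also assume $\gamma>0$, since $\gamma=0$ follows by a limit. Let $s=\gamma^{1/3}$ and $z=\log(e/\gamma)$, and let $\xi$ be an independent standard Gaussian in $\R^\ell$. Apply Lemma~\ref{lem:main} at level $\eta/2$, with
\[
U=\Phi+s\xi,\quad V=\Psi,\quad F=h_t,\quad W=W_t,\quad b=0,\quad a=\min\big\{1,Ls(\sqrt\ell+\sqrt{2z})\big\}.
\]
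The pair $(U,V)$ is $\Lambda$-regular, and a Gaussian reference measure stays Gaussian.

We have $\P(|\xi|>\sqrt\ell+\sqrt{2z})\le e^{-z}\le\gamma$. Outside this event, $|F(U)-f_t|\le a$. Hence
\[
\epsilon\le\E[W_t(f_t-g(\Psi))^2]+\gamma.
\]
To bound $\Delta$, let $B=\{u:\E[W_t|U=u]<\eta/2\}$ and $g_0(u)=\P(u+s\xi\in B)$. The function $sg_0$ is $1$-Lipschitz with values in $[0,1]$. Therefore
\[
\frac\Delta2\le\E\big[(1-W_t/\eta)\one\{U\in B\}\big]=\E\big[(1-W_t/\eta)g_0(\Phi)\big]\le\frac\gamma s.
\]
So $z^2(a^2+\Delta)\lesssim z^3\gamma^{2/3}=\omega(\gamma)$. Finally,
\[
\E\Var(f_t|\Psi)\le2\,\E\Var(F(U)|V)+2L^2s^2\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ite}]
Fix $t$. Let $e_t=\E[W_t|\Psi]$, $\bar m=\E[m_t|\Psi]$ and $\bar f=\E[f_t|\Psi]$. Put
\[
S=\E(f_t-\bar f)^2,\qquad\epsilon'=\E[W_t(f_t-\bar m)^2]\le2\epsilon_F+2\epsilon_\Psi.
\]
Theorem~\ref{thm:stab} gives $S\lesssim(\epsilon')^{2/3}+\omega(\gamma)$. Since $\bar f-\bar m$ is a function of $\Psi$,
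\[
\E[e_t(\bar f-\bar m)^2]=\E[W_t(\bar f-\bar m)^2]\le2S+2\epsilon'.
\]
Thus $\E[e_t(f_t-m_t)^2]\le3(3S+2\epsilon'+\epsilon_\Psi)$. Now \eqref{eq:ite} follows from $w_\Psi\le e_t$ and $(\hat\tau-\tau)^2\le2\sum_t(f_t-m_t)^2$. The second claim follows from $(\hat\tau-\tau)^2\le4$.
\end{proof}

\subsection{The upper bound on the rate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants here depend on $k,L,\Lambda,\eta$. We may assume $\log M\le n$. Fix an arm, and write $U=\Phi_*$ and $m=m_t=F(U)$, with $F:\R^k\to[0,1]$ being $L$-Lipschitz. We discard events of total probability $O(1/n)$, on which the error is at most one.

\emph{Step 1: the true band.} Let $Q$ be a log-concave reference measure for $U$, and put
\[
q(u)=\int\big(1-|u'-u|_\infty/r\big)_+\,dQ(u'),\qquad
b_0(u)=\min\Big\{1,\ 3L\sqrt k\,r+\sqrt{\frac{16\Lambda\log n}{\eta\,n\,q(u)}}\Big\}.
\]
The function $q$ is continuous and log-concave, so $b_0$ is continuous and quasi-convex. We claim that with probability $1-O(1/n)$, for all $x$,
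\begin{equation}\label{eq:band}
|g_*(x)-m(x)|\le a_*(x)\le a_*^+(x)\le b_0(\Phi_*(x)).
\end{equation}
For the first inequality, condition on the first-half covariates and treatments. At most $5^kn$ cells have $N_{*,c}>0$. For each, Hoeffding's inequality bounds the average noise by $\sqrt{\log n/N_{*,c}}$, except with probability $2n^{-2}$. The bias is at most $3L\sqrt k\,r$.

For the last inequality, let $\pi_c=\P(w=1,U\in c^+)$. At most $5^kn$ cells have $\pi_c\ge16\log n/n$. For each, Chernoff's bound gives $N_{*,c}\ge n\pi_c/2$, except with probability $n^{-2}$. So $a_{*,c}\le3L\sqrt k\,r+\sqrt{16\log n/(n\pi_c)}$ for all cells, the bound being trivial for the remaining ones. If $u$ lies in $c$ or a neighbor of $c$, then $c^+$ contains the open $\ell_\infty$-ball of radius $r$ about $u$, so $\pi_c\ge\eta q(u)/\Lambda$. This proves \eqref{eq:band}.

By Borell's lemma, $\P(|U|_\infty>R)\lesssim1/n$ for some $R\asymp\log n$. Cover $[-R,R]^k$ by $O(n^{k/(k+2)})$ disjoint cubes of side $r/2$. On each, $q$ is at least half of the cube's $Q$-mass. Therefore
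\begin{equation}\label{eq:b0}
\E b_0(U)^2\lesssim r^2+\frac{\log n}{n}\,n^{k/(k+2)}+\frac1n\lesssim r^2.
\end{equation}
From now on, condition on a first half that satisfies \eqref{eq:band}.

\emph{Step 2: the comparisons.} Let $G_j=(|g_j-g_*|-a_j-a_*)_+$ be the gap between the two bands, and let $\Gamma_j=\E[wG_j^2]$. When the gap is positive, $y_j$ and $y_*$ lie in $[0,1]$, and $y_*$ lies between $y_j$ and $m$. Hence $\E Z_{j*}\ge\Gamma_j$, $|Z_{j*}|\le1$, and $\E Z_{j*}^2\le4\Gamma_j$. By Bernstein's inequality, with probability at least $1-1/n$, for all $j$,
\[
\hat\E Z_{j*}\ge\Gamma_j-\sqrt{8\Gamma_j\delta}-2\delta\ge\Gamma_j/2-6\delta.
\]
Since $Z_{*j}=-Z_{j*}$, the index $*$ is kept. Every kept $j$ has $\Gamma_j\le24\delta$. Also $|m-g_j|\le G_j+a_j+2a_*$. So every kept $j$ satisfies
\begin{equation}\label{eq:gap}
\E\big[w\,(|m-g_j|-a_j-2b_0(U))_+^2\big]\le24\delta.
\end{equation}

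\emph{Step 3: the balance score.} Define
\[
S_j=\E(a_j^+)^2+\sum_c\Big(\P(\Phi_j\in c)-\frac{16}\eta\,\P(w=1,\Phi_j\in c)\Big)_+.
\]
The sum equals $\P(\Phi_j\in B_j)-(16/\eta)\P(w=1,\Phi_j\in B_j)$ for a nonrandom union of cells $B_j$. For a $[0,1]$-valued $Z$, each of the inequalities $\E Z\le2\hat\E Z+C\delta$ and $\hat\E Z\le2\E Z+C\delta$ fails with probability at most $e^{-n\delta}$. Apply these to the three means that make up $S_j$. With probability at least $1-3/n$, we get $S_j\le2\hat S_j+C\delta$ for all $j$.

Let $\Xi$ be $\hat S_*$ with $a_*^+$ replaced by $b_0(U)$. The selected index $j$ has $\hat S_j\le\hat S_*\le\Xi$, so
\begin{equation}\label{eq:score}
S_j\lesssim\Xi+\delta.
\end{equation}
Given that a cell contains $N$ second-half values of $U$, the number $N'$ of them with $w=1$ is binomial with success probability at least $\eta$. Hence
\[
\E\big[(N-4N'/\eta)_+\,\big|\,N\big]\le Ne^{-\eta N/4}\le2/\eta.
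\]
The cell therefore contributes at most $\min\{\P(U\in c),2/(\eta n)\}$ to the expectation of the sum in $\Xi$. Counting cells as in \eqref{eq:b0} gives $\E\Xi\lesssim r^2$.

\emph{Step 4: stability.} Fix the data and the selected index $j$. Let $V=\Phi_j+r\xi$, with $\xi$ independent and uniform on $[-1,1]^k$. Let $\mathcal A$ be the event that $V$ and $\Phi_j$ lie in the same cell. Given $(X,T)$, this event has probability $2^{-k}$, and conditionally on it $V$ is uniform on that cell.

Apply Lemma~\ref{lem:main} at level $2^{-k}\eta$, with $W=w\one_{\mathcal A}$, $b=\min\{1,2b_0\}$ and $z=\log n$. Let $g$ and $a$ equal $g_{j,c}$ and $a_{j,c}$ on the cell $c$. Then $\Delta=0$, and $\epsilon\le24\delta$ by \eqref{eq:gap}. Also $\E a(V)^2\le\E(a_j^+)^2\le S_j$. Let $\bar m(v)=\E[m|V=v]$, and let $\bar f(x)$ be the average of $\bar m$ over the cell containing $\Phi_j(x)$. Jensen's inequality and the lemma give
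\begin{equation}\label{eq:cell}
\E(m-\bar f)^2\le2^k\,\E\big[\one_{\mathcal A}(m-\bar m(V))^2\big]\lesssim\delta^{2/3}+(S_j+r^2)\log^2n.
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:b0} and \eqref{eq:gap},
\begin{equation}\label{eq:factual}
\E[w(m-g_j)^2]\lesssim\delta+S_j+r^2.
\end{equation}
The function $(\bar f-g_j)^2$ takes values in $[0,1]$ and depends only on the cell of $\Phi_j$. By the definition of $S_j$,
\[
\E(\bar f-g_j)^2\le\frac{16}\eta\,\E[w(\bar f-g_j)^2]+S_j.
\]
Combining this with \eqref{eq:score}, \eqref{eq:cell} and \eqref{eq:factual} yields
\[
\E(m-g_j)^2\lesssim\delta^{2/3}+(\Xi+\delta+r^2)\log^2n.
\]
Take the expectation over the data and add the two arms. This proves the first claim, for any fixed grid and any way of breaking ties.

\emph{Step 6: linear maps.} Let $\mathcal N$ be an $n^{-3}$-net of the operator-norm unit ball of $\R^{k\times d}$, with $|\mathcal N|\le(3n^3)^{kd}$. Run the algorithm on $\mathcal N$, with $M=|\mathcal N|+1$ and a uniformly shifted grid. Let $A$ be the true map and $A_0$ a nearest point of the net. A random grid separates $u$ from $u'$ with probability at most $|u-u'|_1/r$. So $A$ and $A_0$ put all $2n$ units in the same cells, except with probability $2kn^{-2}/r\lesssim1/n$. When they do, they have identical statistics, and the output is a valid output of the algorithm for the class $\mathcal N\cup\{A\}$. That class satisfies Assumption~\ref{as:class}.
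\end{proof}

\subsection{The lower bound on the rate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X=(X^{(1)},\dots,X^{(M)})$ consist of $M$ blocks in $[-1,1]^k$, and let $\Phi_j=X^{(j)}$. Let $T$ be a fair coin. Given $T=0$, let $X$ be uniform. Given $T=1$, let $X$ be uniform on the set where $X_1^{(1)},\dots,X_1^{(M)}$ all have the same sign. Each block is uniform in both arms, so it is normalized and exactly balanced. Two distinct blocks have joint density $1/2$ or $3/2$ relative to the uniform law, so every pair is $2$-regular. Given $(X,T)$, let $Y_t$ be Bernoulli with mean $m_t(X)$, where $m_0=1/2$. For means in $[1/4,3/4]$, the Kullback--Leibler divergence between Bernoulli laws is at most six times the squared difference of the means.

Consider the $M$ hypotheses $m_1^{(j)}=1/2+\chi_H(X_1^{(j)})$, with $H\le1/4$. On the treated, two of them differ with conditional probability at most $2H$, and by at most $H$. So the divergence between the laws of the samples is at most $12nH^3$. On the controls the blocks are independent, so for $j\ne j'$,
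\[
\E\big(m_1^{(j)}-m_1^{(j')}\big)^2\ge\E\,\chi_H\big(X_1^{(1)}\big)^2\ge\tfrac34H^2.
\]
Take $H^3=c\log M/n$, with $c$ a small absolute constant. Fano's inequality, or Le Cam's two-point bound if $M=2$ \citep[Chapter 2]{tsybakov2009}, gives a risk of order at least $H^2$, that is, $(\log M/n)^{2/3}$.

For the other term, keep the same law of $(X,T)$ and let $m_1$ depend only on $\Phi_1$. Split $[-1,1]^k$ into cubes of side $s\asymp n^{-1/(k+2)}$. On each cube, add to $1/2$ a $1$-Lipschitz tent of height $cs$ with an arbitrary sign. Flipping one sign changes $m_1$ by order $c^2s^{k+2}$ in squared norm, and gives a sample divergence of order $c^2ns^{k+2}$. For small $c$, Assouad's lemma \citep[Chapter 2]{tsybakov2009} gives a risk of order at least $s^2$. The larger of the two lower bounds is at least half their sum.
\end{proof}

\end{document}
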